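# Near-Optimal Active Detection of Multiple Anomalies in Heterogeneous Processes under Product-Form Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of locating $L$ anomalous processes among $M$ heterogeneous ones is studied. Each time step allows $K$ probes and costs $c$, and any misclassification costs 1. Known policies approach the minimum Bayes risk $R^*$ as $c\to0$ with the system fixed. Here $R^*$ is approximated at every $c$, for product-form priors such as the uniform prior, with no moment conditions on the observations. We show that a large group of comparably informative, comparably likely processes can be replaced by one region of a search problem without false alarms, at a loss of a factor $1+\varepsilon$. For finite alphabets, this gives a policy with risk at most $(1+\varepsilon)R^*$, computed in time quasi-polynomial in the input length and $1/c$ when $K$ and $L$ are polylogarithmic. For unrestricted $L$, quasi-polynomial time gives the factor $1+\varepsilon+R^*$ when $K=1$, and $2+\varepsilon$ when $K$ is polylogarithmic. For general priors, approximating $R^*$ within 1.36 is NP-hard, already for $L=2$.

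***Index Terms***—Active hypothesis testing, anomaly detection, dynamic search, finite regime, approximation scheme.

## I. Introduction

Suppose that $L$ of $M$ processes are anomalous. We call the processes cells and the anomalous ones targets. Cell $j$ produces i.i.d. observations with distribution $g_j$ if it is a target and $f_j$ otherwise. A decision maker probes $K$ cells at a time and must eventually name all the targets, trading delay against the probability of error.

Huang, Cohen and Zhao [1] proposed the deterministic DGFi policy for this problem. They proved it optimal as the sampling cost tends to zero, for one target and all but three values of $K$, and for several targets when $K=1$. Their case for preferring it to Chernoff's test [2] rests on computation and on performance in the finite regime with many cells. The latter was supported by simulations and a coupon-collector argument.

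This leaves the underlying question open: how close to the minimum Bayes risk can a tractable policy come at a given sampling cost? Direct dynamic programming must track $M$ likelihood ratios. The asymptotic rate function is no substitute, since in large systems it can account for a vanishing fraction of the risk (Section VI).

### A. Main Results

The positive results assume a prior of product form, as defined in (1) below.

Theorem 1 is structural. A *pool* is a sufficiently large group of cells with comparable prior odds and comparable Hellinger distances. Their distributions may otherwise differ arbitrarily. Up to a factor $1+\varepsilon$ in risk, a pool is equivalent to a region in which hidden objects are found independently and without false alarms, according to an explicit detection curve. A fixed sweep of the pool attains this curve, and no adaptive policy gains more than the stated factor.

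Theorem 2 turns this into an algorithm for finite alphabets. When $K$ and $L$ are polylogarithmic, all but polylogarithmically many cells lie in pools, and a $(1+\varepsilon)$-optimal policy is computed in quasi-polynomial time. Theorem 3 allows any $L$, and hence exponentially many hypotheses. Its factor is $1+\varepsilon+R^*$ for one probe and $2+\varepsilon$ for several. Theorem 4 shows that a restriction on the prior is necessary unless NP has quasi-polynomial algorithms.

The main difficulty is the converse in Theorem 1. A search continues after a target is found, and each discovery changes the posterior of every other cell. Moreover, $R^*$ can be very small, so rare events must be matched in ratio. We handle both issues by simulating an arbitrary policy inside the reduced problem, with a pointwise bound on the likelihood ratio of the two runs.

### B. Related Work

First-order optimal policies were given in [3] for homogeneous cells, in [1] for heterogeneous cells, and in [4], [5] for several targets and several probes. Higher-order terms in sequential design are studied in [6]–[8]. All these results fix the system and let the error probability vanish.

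Exact solutions require special structure. Castañón [9] treats a fixed horizon under a symmetry condition. Simchi, Kochman and Sabag [10] solve the search for one target among identical Brownian channels, for the uniform prior and for three channels with any prior.

For general active hypothesis testing, Naghshvar and Javidi [11] give non-asymptotic bounds. The closest algorithmic result is that of Gan, Jia and Li [12]. With $n$ hypotheses, error level $\delta$ and smallest nonzero divergence $s$, they obtain the factor $O(s^{-1}\log(n/\delta)\log n)$ in time polynomial in the numbers of hypotheses and experiments. Our factors do not grow with $n$ or $1/s$.

Several ingredients are borrowed. The one-sided test and the constant $\kappa_j$ below are due to Lorden [13]. Search without false alarms, and its index rules, are classical [14], [15]. Treating a few items exactly and the rest in aggregate is a standard route to approximation schemes, as in [16], [17] for stochastic dynamic programs and Pandora's box. Our simulation adapts the classical time change of a counting process by its cumulative hazard.

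## II. Problem Formulation

Let $1\le K,L<M$ and $0<c<1$. For each $j$, the distributions $f_j\ne g_j$ are known and mutually absolutely continuous. The target set $\mathcal D$ has the *product-form* prior

$$\pi_{\mathcal D}\propto\prod_{j\in\mathcal D}o_j,\qquad |\mathcal D|=L,\tag{1}$$

with arbitrary weights $o_j>0$. Observations are independent given $\mathcal D$. A policy $\Gamma$, possibly randomized, probes at most $K$ distinct cells per step, stops at time $\tau$, and declares a set $\delta$. Its Bayes risk is

$$R(\Gamma)=\mathbf P(\delta\ne\mathcal D)+c\,\mathbf E\tau,\qquad R^*=\inf_\Gamma R(\Gamma).$$

If an immediate declaration has risk at most $c$, it is optimal. We therefore assume $R^*\ge c$.

Let $\mathbf Q$ be the model in which cell $j$ is a target with probability $p_j$, independently of the others, where $p_j/(1-p_j)\propto o_j$. Then $\mathbf P=\mathbf Q(\cdot\mid|\mathcal D|=L)$. If the odds are scaled so that $\sum_jp_j=L$, then $L$ is a mode of $|\mathcal D|$ under $\mathbf Q$ [18], so its probability is at least $1/(M+1)$. We fix any scaling with $\mathbf Q(|\mathcal D|=L)\ge1/(4M)$. Thus $\mathbf P\le4M\,\mathbf Q$.

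The *label* of a cell is its more likely state under $\mathbf Q$. A cell in the other state is *mislabeled*. Define

$$q_j=\min\{p_j,1-p_j\},\qquad x_j=\frac{q_j}{1-q_j},\qquad \nu=\sum_jq_j,$$

$$h_j=1-\int\sqrt{f_jg_j},\qquad w_j=1/h_j.$$

When $\sum_jp_j=L$, we have $\nu\le L_0:=\min\{L,M-L\}$.

For a single cell, $\mathbf P_0$ and $\mathbf P_1$ denote the laws of its observations when its label is right and wrong. We write $z$ for the likelihood ratio $d\mathbf P_1/d\mathbf P_0$ of one observation, and $Z_j(n)$ for that of the first $n$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\varepsilon$ is below a small absolute constant. Set

$$\Lambda=\log\frac{M}{\varepsilon c},\qquad \xi=e^{-10\Lambda},\qquad H=\Big\lceil\frac1{\varepsilon c}\Big\rceil.$$

By Markov's inequality, stopping a policy at time $H$ multiplies its risk by at most $1+\varepsilon$. An event of probability $O(e^{-5\Lambda})$ is called *negligible*. It contributes at most $\varepsilon c$ to the risk of a policy with $O(H)$ steps.

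## III. The Pooled-Sweep Policy

We use the parameters

$$\bar N=\lceil6\nu+\log_2(1/\xi)\rceil,\qquad \eta=\frac{\varepsilon}{\bar N},\qquad a=\frac{\eta^2}{C_1\Lambda^3},\qquad r=\Big\lceil\frac{C_3K(\nu+\Lambda)^8}{\varepsilon^4}\Big\rceil.$$

By the Chernoff bound, it is negligible that more than $\bar N$ cells are mislabeled.

A *pool* is a set $s$ of at least $r$ cells with the same label, within which $x_j$ and $w_j$ each vary by a factor of at most 2. Fix disjoint pools, and call the remaining cells the *core*. For each pool, let

$$\mu_s=\sum_{j\in s}x_j,\quad v_s=\min_{j\in s}w_j,\quad b_s=\lceil2v_s\log(1/\xi)\rceil,\quad d_s=C_2v_s(K\Lambda+\Lambda^2/a).$$

The absolute constants $C_1,C_2,C_3$ are chosen large, in that order. We drop the subscript $s$ when the pool is clear.

### A. The Reduced Problem

At a price $\lambda>0$ per observation, the cost of the best one-sided test of cell $j$ is

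$$W_j(x,\lambda)=\inf_\sigma\{\lambda\mathbf E_0\sigma+x\,\mathbf P_1(\sigma<\infty)\},$$

where $\sigma$ ranges over stopping times. Stopping means accepting the label. The *miss curve* of a pool is

$$G_s(n)=\frac1{\mu_s}\sup_{\lambda>0}\Big\{\sum_{j\in s}W_j(x_j,\lambda)-\lambda n\Big\},\qquad n\ge0.\tag{2}$$

It is nonincreasing, with $G_s(0)=1$. All curves are taken to equal 1 at negative arguments.

In the *reduced problem*, the unknowns are the states of the core cells and the number $N_s$ of mislabeled cells in each pool. They have the same joint prior as under $\mathbf P$. Pool $s$ is replaced by $N_s$ independent uniform *marks* in $(0,1)$.

At each step, at most $K$ probes are allocated. A core cell can receive one probe and is observed as before. A pool can receive any number. Once pool $s$ has received $n$ probes in total, its marks above $G_s(n)$ are visible.

Each step costs $c$. At stopping, the loss is 1 unless the core is declared correctly and all marks are visible. Let $V[G]$ denote the minimum risk, and define $V[F]$ in the same way for other nonincreasing curves $F=(F_s)$.

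A sufficient state consists of the likelihood ratios of the core and two integers per pool: the numbers of probes received and of marks seen.

### B. Sweeping a Pool

Let $\sigma_j$ be the first $n\ge1$ with $Z_j(n)\le1$, and define

$$\kappa_j=\mathbf P_1(\sigma_j=\infty)/\mathbf E_0\sigma_j.$$

Choose any $\hat\kappa_j\in[\kappa_j/(1+\varepsilon),\kappa_j]$. The *index* of cell $j$ is $\hat\kappa_jx_jZ_j$. Consider the levels $\lambda_i=(1+\varepsilon)^{-i}\max_{j\in s}\hat\kappa_jx_j$, ending with the first one below $\xi\min_{j\in s}\hat\kappa_jx_j$.

For $i\ge1$, task $(i,j)$ is to probe cell $j$ until its index is at most $\lambda_i$. Tasks are listed in lexicographic order. Probes given to the pool go to the distinct cells with the earliest unfinished tasks.

A cell that has received $b$ probes is removed, and its tasks count as finished. If its likelihood ratio then exceeds 1, it is *flagged* at the task that was in progress.

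Let $\sigma_{j,k}\le b$ be the number of observations of cell $j$ used by the first $k$ tasks. Put

$$\Theta_k=\sum_{j\in s}\mathbf E_0\sigma_{j,k},\qquad \gamma_k=\frac1\mu\sum_{j\in s}x_j\mathbf P_1(\sigma_{j,k}<b).$$

Let $k(n)$ be the largest $k$ with $(1+\varepsilon)\Theta_k+d\le n$, or 0 if there is none. After $n$ probes, the sweep *reports* the cells flagged at the first $k(n)$ tasks. Its curve is $\hat G_s(n)=\gamma_{k(n)}$.

### C. Selection, Stopping and Decision Rules

The pooled-sweep policy $\Gamma_{\rm PS}$ follows an optimal $H$-step policy for the reduced problem with curves $\hat G$. Probes allocated to a pool drive its sweep, and the number of reported cells serves as the number of visible marks. When the reduced policy stops, $\Gamma_{\rm PS}$ adopts its declaration on the core. In the pools, it reverses the labels of exactly the reported cells.

## IV. Performance Analysis

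**Theorem 1.** *For every instance of Section II and every family of disjoint pools,*

$$(1-C\varepsilon)V[G]\le R^*\le R(\Gamma_{\rm PS})\le(1+C\varepsilon)V[G].$$

*Proof:* Appendix A shows that the sweeps finish on schedule and that their reports behave like independent marks. This gives

$$R(\Gamma_{\rm PS})\le(1+C\varepsilon)V[G]+C\varepsilon c.\tag{3}$$

Appendix B simulates an arbitrary policy from the marks alone, which gives

$$V[G]\le(1+C\varepsilon)R^*+C\varepsilon c.\tag{4}$$

Neither bound uses $R^*\ge c$. That assumption absorbs the additive terms. ∎

For the computational results, $f_j$ and $g_j$ are finite tables of rationals, the other inputs are rational, and $\ell$ is the input length.

**Theorem 2.** *For every product-form prior, a policy with at most $H$ steps and risk at most $(1+C\varepsilon)R^*$ can be computed in time*

$$\big(\ell/(\varepsilon c)\big)^{O(K(L_0+\Lambda)^{10}/\varepsilon^4)}.$$

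*The same computation approximates $R^*$ within a factor $1+C\varepsilon$.*

*Proof:* After a negligible perturbation, the cells fall into $O(\Lambda^2)$ groups with comparable $x_j$ and $w_j$. The large groups are pools, so the core has $O(\Lambda^2r)$ cells. The reduced problem is then solved by backward induction. Appendix C gives the details. ∎

Rescaling $\varepsilon$ removes the constant $C$. The next result needs no dynamic program.

**Corollary 1.** *Let the prior be uniform, with $p_j=L/M<1/2$, and let all $w_j$ lie in $[v,2v]$. Suppose that $M\ge r$ and $cMv\Lambda\le K/C_4$, for a large absolute constant $C_4$. With $G$ the miss curve of all $M$ cells,*

$$R^*=(1+O(\varepsilon))\,c\sum_{t\ge0}\Big[1-\big(1-G(Kt)\big)^L\Big].\tag{5}$$

*Proof:* All cells form one pool, which has exactly $L$ marks. Let $T$ be the first $t$ at which every mark exceeds $G(Kt)$. The sum in (5) is $\mathbf ET\ge1$. Every reduced policy loses at least $\min\{1,cT\}$, and stopping at $T$ loses $cT$. By (6) in Appendix A, $\mathbf P(T>t)\le Le^{2-Kt/(2Mv)}$. Hence $\mathbf E(cT-1)^+\le\varepsilon c$, and Theorem 1 applies. ∎

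## V. Extension to an Arbitrary Number of Targets

When $L_0$ is large, many labels are wrong. A policy that succeeds must correct nearly all of them by routine work on individual cells. Doing this work first leaves a posterior with small $\nu$.

**Theorem 3.** *For finite alphabets, every product-form prior and every $L$, there is a policy $\Gamma$ whose total computation time is $(\ell/(\varepsilon c))^{\mathrm{poly}(K,\Lambda,1/\varepsilon)}$ and whose risk satisfies*

$$R(\Gamma)\le\begin{cases}(1+C\varepsilon+R^*)\,R^*,&K=1,\\(2+C\varepsilon)\,R^*,&K>1.\end{cases}$$

*Proof:* See Appendix D. ∎

With one probe, the policy is therefore near-optimal whenever the optimal risk is small, uniformly in $M$, $L$, the weights $o_j$ and the distributions.

## VI. Comparison with the Rate Function and with General Priors

### A. Comparison in Sample Complexity

Consider the setting of Corollary 1. Kullback–Leibler divergences are at least $2h_j$, so probing the targets alone gathers evidence at rate at least $1/(Lv)$. The rate function of [1] therefore predicts a delay of at most $Lv\log(1/c)$.

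By (6), the sum in (5) is at least $Mv/(CK)$. Since $M\ge r$, the prediction is an $O(\varepsilon^4)$ fraction of $R^*/c$. In this range the risk is governed by the miss curve, which does not depend on $c$.

### B. Comparison in Computational Complexity

**Theorem 4.** *If the prior may be any explicitly listed distribution on pairs of cells, it is NP-hard to approximate $R^*$ within a factor 1.36. This holds for $L=2$, $K=1$, binary observations and $1/c\le M^4$.*

*Proof:* Take a graph with $n$ vertices, a nonempty edge set $E$ and minimum vertex cover size $k$. Use one cell per vertex and two extra cells. Let $c=n^{-4}$. Give each edge prior probability $c$, and give the remaining probability to the extra pair. Suppose first that vertex cells are noiseless and extra cells are uninformative.

One policy probes a minimum cover. If it sees a target, it probes all vertices, and otherwise it declares the extra pair. Its risk is at most $ck+c^2|E|n\le c(k+1/n)$.

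Conversely, fix a policy's randomness, and let $U$ be the set of vertices it probes when all answers are negative. If it then declares anything other than the extra pair, its risk is at least $1/2$. Otherwise it errs on each of the $m$ edges not covered by $U$. Its risk is then at least $(1-n^{-2})c|U|+cm\ge(1-n^{-2})ck$. Thus $R^*=(1+o(1))ck$.

Now give the vertex cells crossover probability $n^{-20}$, and give the extra cells bias $n^{-20}$ when they are targets. Truncation at $n^6$ steps shows that $R^*$ changes by a factor $1+o(1)$. Minimum vertex cover is NP-hard to approximate within any factor below $10\sqrt5-21>1.36$ [19]. ∎

## VII. Conclusion

Under product-form priors, large groups of comparable cells reduce to regions of a classical search problem. For finite alphabets, this yields a quasi-polynomial approximation scheme at every sampling cost when the numbers of targets and probes are polylogarithmic. The exponents are too large for direct use. We have not obtained polynomial time, a running time that remains quasi-polynomial for large $K$, or the factor $1+\varepsilon$ throughout Theorem 3.

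## Appendix A: Proof of the Upper Bound in Theorem 1

We begin with facts about a single cell and omit its subscript.

**Lemma 1.**

(a) *The function $W(\cdot,\lambda)$ is concave and nondecreasing, and $W(x,\lambda)=\min\{x,\lambda+\mathbf E_0W(xz,\lambda)\}$. It is optimal to stop when $\kappa xZ(n)\le\lambda$.*

(b) *Both $\mathbf P_0(Z(n)>1)$ and $\mathbf P_1(Z(n)\le1)$ are at most $e^{-n/w}$. For $y\ge0$,*

$$W(x,\lambda)\le xe^{-y}+\lambda w(y+2),\qquad W(xe^y,\lambda)-W(x,\lambda)\le5\lambda wy.$$

(c) *Let $\phi(x)$ equal $x$ on $[0,1]$, $x-(x-1)^2/4$ on $[1,3]$, and 2 beyond. For every stopping time of finite mean, $\mathbf E_0\phi(Z(\sigma))\ge1-Ch\,\mathbf E_0\sigma$. Also $h/C\le\kappa\le Ch$.*

*Proof:* (a) The function $W$ is an infimum of nondecreasing affine functions of $x$. Since $\mathbf P_1(\sigma<\infty)=\mathbf E_0Z(\sigma)$, the recursion is the Bellman equation of an optimal stopping problem. Until the first entrance of $xZ(n)$ into $\{x:W(x,\lambda)=x\}$, the process $\lambda n+W(xZ(n),\lambda)$ is a martingale. By Fatou's lemma, this entrance time is optimal.

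The stopping set is $[0,\lambda/\kappa^*]$, where $\kappa^*=\sup_{\sigma\ge1}\mathbf P_1(\sigma=\infty)/\mathbf E_0\sigma$. At $x=\lambda/\kappa^*$, continuity makes it optimal to take one observation and then follow the entrance rule. That stopping time is the one defining $\kappa$, so $\kappa=\kappa^*$.

(b) Markov's inequality applied to $Z^{\pm1/2}$ gives the two tail bounds. It also gives $\mathbf P_0(Z(n)>e^{-y})\le e^{y/2}(1-h)^n$. The mean time to reach $(0,e^{-y}]$ is therefore at most $w(y+2)$, which proves the first bound on $W$. It also shows $W(ex,\lambda)\le W(x,\lambda)+3\lambda w$. By concavity, $x\,\partial_xW\le3\lambda we/(e-1)\le5\lambda w$.

(c) The remainder $\phi(x)+x\phi'(x)(z-1)-\phi(xz)$ is at most $9(z-1)^2$ when $|z-1|\le1/2$, and at most $2+3|z-1|$ otherwise. It is thus at most $C(\sqrt z-1)^2$. Since $\mathbf E_0z=1$ and $\mathbf E_0(\sqrt z-1)^2=2h$, optional stopping proves the first claim. As $\phi(x)\le x$, it follows that $\kappa\le Ch$. Using the passage time to $(0,e^{-1}]$ in $\kappa^*$ gives $\kappa\ge h/C$. ∎

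Take $\lambda=\max_j\kappa_jx_j$ in (2) for a lower bound, and use Lemma 1(b) for an upper bound. This yields

$$1-\frac{Cn}{|s|v}\le G(n)\le\exp\Big(2-\frac{n}{2|s|v}\Big).\tag{6}$$

By the choice of $r$,

$$G(5d/\varepsilon)\ge1/(1+\eta).\tag{7}$$

The next lemma shows that the reduced problem tolerates small changes in its curves.

**Lemma 2.** *Suppose that $F'_s((1+5\varepsilon)n-K)\le\max\{\xi,(1+3\eta)F_s(n)\}$ for all $s$ and $n\ge0$. Then $V[F']\le(1+C\varepsilon)V[F]+C\varepsilon c$.*

*Proof:* Take an $H$-step policy for $F$ and run it in the problem with curves $F'$, presenting each mark $U$ to it as $U/(1+3\eta)$. Let $n_s$ count the probes it requests for pool $s$. Whenever $5\varepsilon n_s$ reaches a new positive multiple of $K$, insert a step that gives $K$ probes to that pool. The duration grows by a factor of at most $1+5\varepsilon$, and the pool has received at least $(1+5\varepsilon)n_s-K$ probes.

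Outside a negligible event, there are at most $\bar N$ marks and all exceed $\xi$. Each mark is then visible by the time it must be presented. The presented marks have joint density at most $(1+3\eta)^{\bar N}\le e^{3\varepsilon}$. Since losses are nonnegative, the lemma follows. ∎

We prove (3) in three steps.

*Step 1: the sweep attains the curve.* Suppose task $k$ is at level $i$. Apart from truncation, each $\sigma_{j,k}$ is optimal for some price in $[\lambda_i,(1+\varepsilon)^2\lambda_i]$. Truncation can only decrease $\Theta_k$ and $\gamma_k$. Hence

$$\lambda_i\Theta_k+\mu\gamma_k\le\sum_jW_j(x_j,(1+\varepsilon)^2\lambda_i),$$

and (2) gives $\gamma_k\le G(\Theta_k/(1+\varepsilon)^2)$. Consecutive values of $\Theta_k$ differ by at most $b$, and the last $\gamma_k$ is at most $\xi$. Therefore

$$\hat G(n)\le\max\big\{\xi,\;G\big((n-2d)/(1+\varepsilon)^3\big)\big\}.$$

The hypothesis of Lemma 2 holds with $F=G$ and $F'=\hat G$. It follows from monotonicity when $\varepsilon n\ge3d$, and from (7) otherwise. So $V[\hat G]\le(1+C\varepsilon)V[G]+C\varepsilon c$.

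*Step 2: the sweep is on schedule.* Condition on a target set with at most $\bar N$ mislabeled cells. Fix $k$. The correctly labeled cells use independent numbers of observations in $[0,b]$, with total mean at most $\Theta_k$. By Bernstein's inequality, they use at most $(1+\varepsilon)\Theta_k+Cb\Lambda/\varepsilon$ observations, except with probability $\xi$. The mislabeled cells use at most $\bar Nb$.

If a probe is idle or goes to a later task, then every cell with work left in the first $k$ tasks is probed in that step. There are at most $b$ such steps before these tasks finish, and they waste at most $Kb$ probes. As $Cb\Lambda/\varepsilon+(\bar N+K)b\le d$, the first $k(n)$ tasks are finished after $n$ probes.

There are $O(M\Lambda/\varepsilon)$ tasks, so a late report is negligible. By Lemma 1(b), a wrong decision at the removal of a cell is negligible too.

*Step 3: the reports behave like marks.* Outside these events, a mislabeled cell $j$ is unreported after $n$ probes exactly when $\sigma_{j,k(n)}<b$. If $j$ is drawn with probability $x_j/\mu$, this event has probability $\hat G(n)$.

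Given the core states and all the $N_s$, the pools are independent. The mislabeled cells of pool $s$ are distributed as $N_s$ such draws, conditioned to be distinct. Distinctness has probability at least $(1-2\bar N/|s|)^{N_s}\ge(1+\eta)^{-N_s}$. The law of the reporting times is thus at most $e^\varepsilon$ times its law in the reduced problem. With Step 1 and truncation at $H$, this proves (3). ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

Fix a policy $\Gamma$ with at most $H$ steps, and set

$$G'_s(n)=G_s\big((1+\varepsilon)n+d_s\big)/(1+\eta).$$

The hypothesis of Lemma 2 holds with $F=G'$ and $F'=G$, by monotonicity when $\varepsilon n\ge2d$ and by (7) otherwise. To prove (4), it therefore suffices to show

$$V[G']\le(1+C\varepsilon)R(\Gamma)+C\varepsilon c.\tag{8}$$

We condition throughout on the core states and on counts with $\sum_sN_s\le\bar N$.

### A. A Monitor for Each Pool

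Attach to each pool a monitor that watches $\Gamma$ without affecting it. The monitor keeps a set of *open* cells with weights $y_j$, their total $Y$, a cap $\theta$ and a level $u$. Initially all cells are open, $y_j=x_j/\mu\le a$, $\theta=a$ and $u=1$. It processes observations one at a time, using two operations. Each operation has a hazard $\zeta$.

- *Sampling an open cell $j$.* Here $\zeta=y_j\mathbf P_1(y_jz>\theta)$. If the observed $z$ satisfies $y_jz\le\theta$, the weight becomes $y_jz$. Otherwise the cell is closed, and the operation is a *hit* if the cell is mislabeled.
- *Halving an open cell $j$.* Here $\zeta=y_j/2$. If the cell is mislabeled, then with probability $1/2$ the operation is a hit and the cell is closed. In all other cases its weight is halved.

After each sampling operation, the monitor performs *rounds* for as long as $\theta>aY$. A round halves $\theta$ and then applies one halving operation to each open cell with $y_j>\theta$.

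Each operation has the interval $I=(u(1-\zeta/Y),u)$, computed beforehand. After a hit, $u$ is redrawn uniformly from $I$. Otherwise it moves to the left endpoint of $I$. The monitor retires when $u<\xi$.

The *record* of a run consists of the policy's randomness, all observations, and all operations, hits and levels.

### B. The Simulation

Given the marks, we generate a record without choosing the mislabeled cells in advance. An operation is a hit exactly when its interval contains a mark, and $u$ then moves to the largest such mark. The pool observations supplied to $\Gamma$ are drawn as follows:

- At a hit, use $\mathbf P_1$ conditioned on $y_jz>\theta$.
- For a cell that was hit earlier, use $\mathbf P_1$.
- In every other case, use $\mathbf P_0$.

Core observations are real. For now, the simulation may consult all the marks.

**Lemma 3.** *Condition on the marks. Outside a negligible event, the following hold in every pool until its monitor retires.*

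(i) *Every open cell has $y_j\le4aY$.*

(ii) *$|Y/u-1|\le\eta/2$.*

(iii) *For every integer $n\le KH$ with $G((1+\varepsilon)n+d)>\xi$, we have $Y\ge G((1+\varepsilon)n+d)$ while at most $n$ observations of the pool have been processed.*

*Proof:* (i) Between rounds, all weights are at most $\theta$. A sampling operation starts with $Y/\theta\ge1/a$ and lowers this ratio by at most 1. A full round lowers it by at most the number of hits in that round. Hence $Y/\theta\ge1/a-1-\bar N\ge1/(2a)$ between rounds. During a round, weights are at most twice the new cap, and $Y$ is at least its value at the end of the round. This proves (i).

(ii) We argue up to the first time $Y/u$ leaves $[1/2,2]$. A round starts only when $\theta>aY\ge au/2$, and $u$ never increases. Thus

$$\theta\ge au/4\ge aY/8,\tag{9}$$

and there are at most $C\Lambda$ rounds. An operation without a hit multiplies $u$ by $1-\zeta/Y$. Summing over these operations,

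$$\sum\zeta/Y\le C\Lambda,\qquad\sum\zeta/\theta\le C\Lambda/a.\tag{10}$$

Given the marks, it is known before each operation whether it is a hit. A hit changes $Y/u$ by at most $Ca$, so all hits together change it by at most $Ca\bar N\le\eta/4$. A halving without a hit leaves $Y/u$ unchanged.

Consider a sampling operation without a hit. Let $y'$ be the new weight, with $y'=0$ if the cell is closed. Then $\mathbf E_0y'=y_j-\zeta$. With $\Delta=y'-\mathbf E_0y'$, the ratio $Y/u$ is multiplied by $1+\Delta/(Y-\zeta)$. These changes form a martingale with increments at most $4a$ in absolute value.

To bound its variance, let $A=\sum_{j\text{ open}}(y_j/\theta)^2$. For such an operation,

$$\frac{\operatorname{Var}\Delta}{\theta^2}\le\frac{\mathbf E_0y'^2-y_j^2}{\theta^2}+\frac{2\zeta}{\theta}.$$

The first term is the expected increase of $A$. By (9), $0\le A\le9/a$ between rounds. So a round lowers $A$ by at most $9/a$, and a hit outside a round lowers it by at most 1. With (10), the expected future sum of $\operatorname{Var}\Delta/\theta^2$ is at most $C\Lambda/a$ from every state.

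Each term of this sum is at most 1. Applying Markov's inequality $\lceil\log_2(1/\xi)\rceil$ times in succession bounds the whole sum by $C\Lambda^2/a$, except with probability $\xi$. Since $\theta\le aY$ at sampling operations, the martingale's total conditional variance is then at most $Ca\Lambda^2$.

Freedman's inequality [20] says that a martingale with increments at most $\beta$ reaches $t$ within total conditional variance $\varsigma$ with probability at most $\exp(-t^2/(2\varsigma+2\beta t))$. For $t=\eta/4$ and $C_1$ large, this is at most $\xi$. Applying it with both signs proves (ii).

(iii) Call a cell *touched* once it has been halved or closed. Each halving has $\zeta>\theta/2$. A sampling operation without a hit closes its cell with probability at most $\zeta/\theta$. By (10) and the martingale Chernoff bound, at most $C\Lambda/a$ cells are touched, except with probability $\xi$. This count includes the at most $\bar N$ hits.

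Fix $n$ as in (iii), and let $\lambda$ attain (2) at $(1+\varepsilon)n+d$. Lemma 1(b) with $y=\log(2/\xi)$ shows that $\lambda v\ge\xi\mu/(CM\Lambda)$. A second application gives

$$W_j(x,\lambda)\le C\lambda v\Lambda\qquad\text{for }x\le\mu/\xi.\tag{11}$$

Let $X_j$ start at $x_j$. Multiply it by $z$ at each sampling operation without a hit that begins while $j$ is untouched. An untouched cell has $X_j=\mu y_j\le\mu$. By Ville's maximal inequality, all $X_j$ stay below $\mu/\xi$ outside a negligible event.

At each such update, put

$$B=1+\big(W_j(X_jz,\lambda)-W_j(X_j,\lambda)\big)/\lambda.$$

Lemma 1(a) gives $\mathbf E_0B\ge0$, and (11) gives $B\ge-Cv\Lambda$. Together with the Lipschitz bound in Lemma 1(b), the latter implies $|B-1|\le Cv\Lambda|\sqrt z-1|$. Hence $\mathbf E_0B^2\le Cv\Lambda^2$.

Take $t=\varepsilon/(Cv\Lambda^2)$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, we get $\mathbf E_0e^{-tB}\le e^{t\varepsilon}$. By Ville's inequality, except with probability $\xi$, all partial sums of the first $n$ values of $B$ are at least $-\varepsilon n-Cv\Lambda^3/\varepsilon$.

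Now use $W_j\le X_j$ for untouched cells and (11) for touched cells:

$$\sum_jW_j(x_j,\lambda)\le\mu Y+\lambda\Big[(1+\varepsilon)n+\frac{Cv\Lambda^3}{\varepsilon}+\frac{Cv\Lambda^2}{a}\Big]\le\mu Y+\lambda\big[(1+\varepsilon)n+d\big].$$

This is (iii). A union bound over $n$ and the pools completes the proof. ∎

The simulation can now be run as a policy for the reduced problem with curves $G'$. At each step, allocate the probes as $\Gamma$ does, and then generate the pool observations using only the visible marks. Stop when $\Gamma$ stops, and copy its declaration on the core.

Suppose that the conclusions of Lemma 3 hold and that all marks exceed $\xi$. Let $n$ count the probes of a pool, including those of the current step. If $G((1+\varepsilon)n+d)\le\xi$, all its marks are visible. Otherwise the left endpoint of each interval satisfies

$$u(1-\zeta/Y)\ge\frac{(1-4a)Y}{1+\eta/2}\ge\frac{Y}{1+\eta}\ge G'(n).$$

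In both cases, every mark the simulation needs is visible. Outside a negligible event, this policy therefore agrees with the simulation, and its loss is at most

$$c\tau+\mathbf 1\{\text{the core is declared wrongly, or some pool has fewer than }N_s\text{ hits}\}.\tag{12}$$

### C. Comparison of the Two Runs

Fix a record that satisfies (i) and (ii) and in which every retired monitor has all $N_s$ hits. The remaining records are negligible under the simulation.

The simulated and true densities of this record share the following factors:

- the densities of the policy's randomness and of the core observations;
- the densities of the pool observations under the three rules of the simulation;
- a factor $1/|I|$ for each hit.

What remains is a product over pools. Consider a pool with $N$ mislabeled cells and $k$ hits. In the simulation, $k$ marks lie at the recorded positions and the others lie below the final level $u$. The remaining factor is

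$$\frac{N!}{(N-k)!}\,u^{N-k}\prod_{\rm hits}|I|.\tag{13}$$

In the true run, a set $S$ of $N$ cells is the mislabeled set with probability $\prod_{j\in S}(x_j/\mu)$ divided by a normalizing constant. That constant is at most $1/N!$.

The weight $y_j$ is the prior factor $x_j/\mu$, times the likelihood ratio so far, times the probability of surviving the halvings. Each hit cell therefore contributes its hazard $\zeta$. The other mislabeled cells form a set $S'$ of $N-k$ open cells, and each contributes its final weight. The remaining factor for the record together with $S'$ is at least

$$N!\prod_{\rm hits}\zeta\;\prod_{j\in S'}y_j.$$

If $k<N$, count only those $S'$ for which $\Gamma$'s declaration is wrong. Excluding one suitably chosen cell from $S'$ ensures this. By (i), summing over the remaining sets gives at least

$$\frac{N!}{(N-k)!}\big[(1-4a\bar N)Y\big]^{N-k}\prod_{\rm hits}\zeta.\tag{14}$$

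At each hit, $|I|=\zeta u/Y$. By (ii) and $4a\bar N\le\eta$, the ratio of (13) to (14) is at most $(1+C\eta)^N$. Over all pools it is at most $(1+C\eta)^{\bar N}\le1+C\varepsilon$.

On every true configuration that we counted, $\Gamma$ loses at least (12). Integrating over records proves (8). ∎

## Appendix C: Proof of Theorem 2

The risk of an immediate declaration is obtained from an elementary symmetric polynomial in the $o_j$. If it is at most $c$, we output that policy. Otherwise we proceed in four steps.

*Step 1: scaling and perturbation.* Bisection gives rational $p_j$ with $|\sum_jp_j-L|\le1$ and $\mathbf Q(|\mathcal D|=L)\ge1/(2M)$. Raise each $q_j<\xi$ to $\xi$. Append to each observation an independent bit that is fair under $f_j$ and has bias $\xi$ under $g_j$. Then $x_j\in[\xi,1]$, $w_j\in[1,C/\xi^2]$ and $\nu\le L_0+2$.

A policy for this instance is run on the original one by supplying fair bits. Over $O(H)$ steps, the two laws differ negligibly in total variation. By truncation, the optimal risks agree within a factor $1+C\varepsilon$.

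*Step 2: a lattice.* Let $\beta=\varepsilon/(KH)$. Round each value of $g_j/f_j$ at random to an adjacent power $z'$ of $1+\beta$, preserving its mean. Let $f'_j$ be the law of $z'$ under $f_j$, and set $g'_j=z'f'_j$.

A mean-preserving spread of the likelihood ratio gives a more informative experiment [21], so the optimal risk does not increase. Conversely, rounding real observations produces the law $f'_j$ under $f_j$, and a law at most $(1+\beta)g'_j$ under $g_j$. An $H$-step policy for the lattice instance therefore transfers with risk multiplied by at most $(1+\beta)^{KH}\le e^\varepsilon$.

*Step 3: the sweeps.* Partition the cells into $O(\Lambda^2)$ *strata*, in each of which the labels agree and $x_j$ and $w_j$ vary by a factor of at most 2. Make each stratum with at least $r$ cells a pool.

Likelihood ratios are now lattice walks, and each $b_s$ is polynomial in $M/(\varepsilon c)$. Forward recursion computes $\Theta_k$ and $\gamma_k$ exactly in time polynomial in $\ell/(\varepsilon c)$. It also provides $\hat\kappa_j$ after $O(w_j\log(w_j/\varepsilon))$ steps, because

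$$\mathbf P_1(n<\sigma_j<\infty)\le\mathbf P_0(\sigma_j>n)\le e^{-n/w_j},\qquad\kappa_j\ge1/(Cw_j).$$

*Step 4: backward induction.* A state consists of the time, $O(\Lambda^2r)$ lattice exponents, and two integers per pool. Each coordinate has polynomially many values.

When a pool's probe count moves from $n$ to $n'$, each hidden mark remains hidden independently with probability $\hat G(n')/\hat G(n)$. Transition probabilities and stopping losses are computed by summing over the core states and the counts $N_s$. Backward induction takes time $(\ell/(\varepsilon c))^{O(\Lambda^2r)}$.

Bounds (3) and (4), applied to the lattice instance, show that the resulting policy has risk at most $(1+C\varepsilon)R^*$. The proof of (3) places the computed value within the same factor of $R^*$. ∎

The running time depends on $L$ only through $\nu$. We use this next.

## Appendix D: Proof of Theorem 3

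Apply Step 1 of Appendix C and form the strata, with $v_s$ and $b_s$ defined as for pools. Let $J=C_5K\Lambda^2/\varepsilon^2$, for a large absolute constant $C_5$. Call a stratum $s$ *dense* if all its cells have $q_j\ge2J/|s|$. Every other stratum has $\sum_{j\in s}q_j\le4J$.

Let $e_j$ be the smaller of the two posterior state probabilities of cell $j$ under $\mathbf Q$. The *first stage* probes each cell of a dense stratum until $e_j\le J/|s|$, or for $b_s$ observations if that comes first. After $b_s$ observations, $\mathbf E_{\mathbf Q}e_j\le\xi$, so it is negligible that any cell misses its threshold. Let $T$ be the total number of observations used, and let $\bar T=\mathbf E_{\mathbf Q}T$.

*The first stage has nearly constant length.* Reaching the threshold requires $Z_j\le1/2$ or $Z_j\ge3$. Since $\mathbf E_0Z_j=1$ at the end of the stage,

$$\mathbf E_0\phi(Z_j)\le\tfrac12+\tfrac13+CM\xi\le0.9.$$

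By Lemma 1(c), the cell takes at least $w_j/C$ observations on average. Thus

$$\bar T\ge\frac1C\sum_{s\text{ dense}}|s|v_s.\tag{15}$$

The cells are independent under $\mathbf Q$, and dense strata have $|s|\ge4J$. Bernstein's inequality gives $|T-\bar T|\le\varepsilon\bar T$ outside a negligible event. Keeping up to $K$ unfinished cells busy then completes the stage in at most $T/K+\max_{s\text{ dense}}b_s\le(1+2\varepsilon)\bar T/K$ steps.

*The posterior has small $\nu$.* Let $p'_j$ be the posterior target probabilities under $\mathbf Q$ after the stage. Outside a negligible event, $\sum_je_j\le CJ\Lambda^2$, and at most $CJ\Lambda^2$ cells differ from their new labels. Under $\mathbf P$, it follows that $|L-\sum_jp'_j|\le CJ\Lambda^2$.

The posterior under $\mathbf P$ again has product form. Rescaling its odds moves all the $p'_j$ in the same direction, by a total of at most $|L-\sum_jp'_j|+1$. The rescaled instance therefore has $\nu\le CJ\Lambda^2$.

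*The policy.* Run the first stage, and then apply the algorithm of Appendix C to the posterior. Stop at once if the stage exceeds $2/c$ steps or the bound on $\nu$ fails. Call this policy $\Gamma_1$. Its computation time is as claimed.

If $c\bar T/K$ exceeds 1, we instead declare immediately. This comparison need only be accurate to a factor $1+C\varepsilon$. By the concentration above, one simulated first stage under $\mathbf Q$, cut off after $2K/c$ observations, achieves that accuracy outside a negligible event.

*Every successful policy does most of the first stage.* Let $\Gamma$ have at most $H$ steps and risk $R\le(1+C\varepsilon)R^*$, and let $\alpha$ be its error probability. Couple it to the first stage by using the same observation sequence for each cell.

Given the history of $\Gamma$, the $\mathbf Q$-probability that $\delta=\mathcal D$ is at most $\exp(-\sum_je_j)$. Outside a negligible event, success therefore implies $\sum_je_j\le\log(1/\xi)$ at stopping.

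A cell of a dense stratum whose first stage is incomplete has $e_j>J/|s|$. On success, each dense stratum has at most $C\Lambda|s|/J$ such cells, and each lacks at most $b_s$ observations. By (15), at most $\varepsilon\bar T$ first-stage observations are unused. In particular, $K\tau\ge(1-2\varepsilon)\bar T$ on success, so

$$(1-\alpha-\varepsilon^2)(1-2\varepsilon)\,c\bar T/K\le R-\alpha.$$

If $R\le1-\varepsilon$, then $1-\alpha\ge\varepsilon$ and $R-\alpha\le R(1-\alpha)$. Hence, whether or not $R\le1-\varepsilon$,

$$\min\{1,c\bar T/K\}\le(1+C\varepsilon)R.\tag{16}$$

This proves the theorem when we declare immediately. In the other case, (16) gives $c\bar T/K\le(1+C\varepsilon)R$.

*The risk of $\Gamma_1$.* Its second stage is within a factor $1+C\varepsilon$ of the best continuation. For any $K$, one possible continuation runs $\Gamma$ on fresh observations. Thus

$$R(\Gamma_1)\le(1+C\varepsilon)(c\bar T/K+R)\le(2+C\varepsilon)R^*.$$

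For $K=1$, another continuation runs $\Gamma$ on the stored observations and probes a cell only when its store is empty. The total duration is $\tau$ plus the number of unused first-stage observations. Outside a negligible event, this number is at most $\varepsilon\bar T$ on success and $(1+\varepsilon)\bar T$ otherwise. Since $\alpha\le R$,

$$R(\Gamma_1)\le(1+C\varepsilon)\big[R+(\varepsilon+\alpha)c\bar T\big]\le(1+C\varepsilon+R^*)R^*.\qquad∎$$
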